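# Online Learning for Global Cost Functions without the Minimax Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Even-Dar, Kleinberg, Mannor and Mansour proved that a decision maker who spreads losses over $k$ alternatives can guarantee average regret $4\Lambda\sqrt{k/T}$ after $T$ steps, provided that the global cost is convex, the optimal static cost is concave, and both are $\Lambda$-Lipschitz. The earlier proofs we know all rest on the minimax theorem. We give a short elementary proof of the full theorem, with half the constant. The zero-sum game that the original algorithm solves at each step splits into $k$ scalar inequalities, and these are solved by division. For the makespan we also analyze a one-line update rule, whose regret improves on the earlier bounds.

## 1 Introduction

We revisit online learning with a global cost function, a model due to Even-Dar, Kleinberg, Mannor and Mansour [7]. Its guiding example is a scheduler that divides each job among $k$ machines before learning how slow each machine will be. The scheduler pays a function of the accumulated loads, such as their maximum, and competes with the best fixed division in hindsight. The main result of [7], Theorem 3.6, bounds the average regret by $4\Lambda\sqrt{k/T}$.

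To see why a short proof should exist, suppose that a unit of load on machine $i$ raises the scheduler's cost by $w(i)>0$, and that a unit of loss on that machine raises the benchmark by $g(i)$. If the machine receives a share $\alpha(i)\le g(i)/w(i)$, then to first order its loss cannot increase the regret. The only question is whether these ratios add up to a whole job. They do, because under the loss vector $(1/w(i))_i$ *every* division costs exactly $1$, while the benchmark rises by $\sum_i g(i)/w(i)$. Our proof makes this picture exact.

The paper has two contributions:

- We prove the main theorem of [7] from first principles, with the bound $2\Lambda\sqrt{k/T}$ (Sections 3.1 and 3.2). The proof covers the same cost functions, the same strategy and all horizons at once. It also solves the strategy's linear program in closed form. A variant replaces $k$ by $\ln k$ in the original bound.
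- For the makespan, we replace the recursive construction of [7] by a single update rule with regret $O\big(\sqrt{\log k/(kT)}+(\log k)/T\big)$ (Section 4).

**Related Work:** The proof in [7] goes through Blackwell's approachability theorem [4], derived there from Kneser's minimax theorem. Rakhlin, Sridharan and Tewari [13] use minimax duality to obtain a nonconstructive $O(\sqrt{\log k/T})$ bound for the makespan. Liu, Hatano and Takimoto [12] and Kwon [11] treat norms, and attain this rate through reductions from approachability to online optimization [1, 14]. They too rely on minimax duality and solve a linear program at each step.

The shortest earlier route we know to the general regret bound is the response-based approachability of Bernstein and Shimkin [3]; see [2] for a recent account. It has three components: a saddle point supplied by the minimax theorem, an auxiliary sequence of fictitious losses and best responses, and a recursion for a squared distance. It avoids projections and applies to any bilinear game. Of these components we need only the recursion. The other two give way to the first-order condition at a nearest point, which is where the usual proof of the minimax theorem begins, followed by three substitutions.

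Several of our ingredients are known. The target set and the final Lipschitz estimate come from [7]. The recursion is Blackwell's [4], in the form used for conic targets, and [11] notes that the target set is a cone when the cost is a norm. The new step is the explicit choice of the action in Lemma 3.1 and Proposition 3.2. It is similar in spirit to regret matching [8], which gives an explicit action for additive costs.

## 2 Model and Preliminaries

We keep the notation of [7]. Let $K=\{1,\dots,k\}$, let $\Delta(K)$ be the probability simplex, and write $\odot$ for the coordinatewise product and $\|\cdot\|$ for the Euclidean norm. Inequalities between vectors are coordinatewise.

At time $t$ an algorithm $A$ picks $\alpha_t\in\Delta(K)$ and then sees an arbitrary loss vector $\ell_t\in[0,1]^k$. Put $L_0=L_0^A=0$ and

$$L_T=\frac1T\sum_{t=1}^T\ell_t,\qquad L_T^A=\frac1T\sum_{t=1}^T\alpha_t\odot\ell_t .$$

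For a *global cost function* $C:\mathbb R_+^k\to\mathbb R$, the *optimal cost function* and the *regret* are

$$C^*(y)=\min_{\alpha\in\Delta(K)}C(\alpha\odot y),\qquad R_T=C(L_T^A)-C^*(L_T).$$

As in [7], we assume that on $\mathbb R_+^k$ the function $C$ is convex, $C^*$ is concave, and both are $\Lambda$-Lipschitz with respect to $\|\cdot\|$. The cost need not be monotone, homogeneous or nonnegative. Every norm satisfies the assumptions, including the makespan $C_\infty(x)=\max_i x(i)$. Appendix A gives a short verification, which the main proof does not use.

## 3 Low regret based on ratios

We first solve a system of $k$ scalar inequalities. We then show that this system is solvable at every step of the game, and that playing any solution gives low regret.

### 3.1 Choosing the action

**Lemma 3.1.** *Suppose that $w,g\in\mathbb R^k$ satisfy*

$$\min_i w(i)z(i)\le g\cdot z\qquad\text{for all } z\ge0. \tag{1}$$

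*Then some $\alpha\in\Delta(K)$ satisfies $w\odot\alpha\le g$, and it can be found with $O(k)$ arithmetic operations.*

*Proof.* Taking $z$ to be the $i$th unit vector shows that $w(i)\ge0$ implies $g(i)\ge0$.

If every $w(i)$ is positive, then $z(i)=1/w(i)$ gives $\sum_i g(i)/w(i)\ge1$. Let $\alpha$ be proportional to these nonnegative ratios. Then $\alpha(i)\le g(i)/w(i)$ for all $i$.

Otherwise $w(j)\le0$ for some $j$. On the set $N=\{i:g(i)<0\}$ we have $w(i)<0$. Take $z(i)=-1/w(i)$ on $N$ and $z(i)=0$ elsewhere. The left side of (1) is at least $-1$, so $\sum_{i\in N}g(i)/w(i)\le1$. Set $\alpha(i)=g(i)/w(i)$ on $N$ and $\alpha(i)=0$ elsewhere, so that $w\odot\alpha\le g$. Now add the missing mass to $\alpha(j)$, which preserves the inequality because $w(j)\le0$. □

### 3.2 Application to global costs

Consider the set

$$S=\{(x,y)\in\mathbb R_+^k\times\mathbb R_+^k:\ C(x)\le C^*(y)\}.$$

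It contains the origin. It is closed and convex, since $C(x)-C^*(y)$ is continuous and convex.

> **The RATIO Algorithm.** For $t=0,1,2,\dots$:
> 1. Find the point $(x_t,y_t)\in S$ nearest to $(L_t^A,L_t)$.
> 2. Set $w_t=L_t^A-x_t$ and $g_t=y_t-L_t$.
> 3. Play any $\alpha_{t+1}\in\Delta(K)$ with $w_t\odot\alpha_{t+1}\le g_t$.

**Proposition 3.2.** *The pair $w_t,g_t$ satisfies (1), so Lemma 3.1 supplies an action for step 3.*

*Proof.* Let $(x,y)\in S$. The segment from $(x_t,y_t)$ to $(x,y)$ lies in $S$, so the squared distance to $(L_t^A,L_t)$ has nonnegative derivative at the start of this segment. That is,

$$w_t\cdot x-g_t\cdot y\le w_t\cdot x_t-g_t\cdot y_t. \tag{2}$$

Given $z\ge0$ and $s>0$, take $y=sz$ and $x=\beta\odot y$, where $\beta\in\Delta(K)$ attains $C^*(y)$. Then $(x,y)\in S$ and $w_t\cdot x\ge s\min_i w_t(i)z(i)$. Divide (2) by $s$ and let $s\to\infty$. □

**Theorem 3.3.** *For every loss sequence and every $T\ge1$, RATIO guarantees*

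$$R_T\le\Lambda\sqrt{2(k+1)/T}\le2\Lambda\sqrt{k/T}.$$

*Each step needs one projection onto $S$ and $O(k)$ further arithmetic operations. In particular, the running time is polynomial whenever the projection can be computed in polynomial time.*

*Proof.* Let $\delta_t^2=\|w_t\|^2+\|g_t\|^2$ be the squared distance from $(L_t^A,L_t)$ to $S$. Write $\alpha=\alpha_{t+1}$ and $\ell=\ell_{t+1}$. Since $S$ is convex and contains the origin, it contains $\frac{t}{t+1}(x_t,y_t)$. Measuring the distance to this point gives

$$\begin{aligned}
(t+1)^2\delta_{t+1}^2&\le\|tw_t+\alpha\odot\ell\|^2+\|\ell-tg_t\|^2\\
&=t^2\delta_t^2+2t\,(w_t\odot\alpha-g_t)\cdot\ell+\|\alpha\odot\ell\|^2+\|\ell\|^2\\
&\le t^2\delta_t^2+1+k,
\end{aligned}$$

by step 3 and $\ell\in[0,1]^k$. Summing over $t<T$ yields $\delta_T^2\le(k+1)/T$. Since $C(x_T)\le C^*(y_T)$, the Lipschitz assumption gives

$$R_T\le\Lambda\big(\|w_T\|+\|g_T\|\big)\le\sqrt2\,\Lambda\delta_T\le\Lambda\sqrt{2(k+1)/T}.$$

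The operation count follows from Lemma 3.1. □

This proves Theorem 3.6 of [7] for the very strategy stated there. That strategy computes the same projection. If $\delta_t=0$ it plays arbitrarily, as step 3 allows. Otherwise it solves a linear program to minimize $\sum_i\max\{0,\,w_t(i)\alpha(i)-g_t(i)\}$ over $\Delta(K)$. By Proposition 3.2 the minimum is zero, so the minimizers are exactly the actions allowed in step 3.

### 3.3 Logarithmic dependence on $k$

The main proof is now complete. As a by-product, we sharpen the bound by projecting in another norm, a standard device in approachability [9, 11, 14]. We use one published inequality [6]: for $p\ge2$, the function $\psi=\|\cdot\|_p^2$ is differentiable and

$$\psi(b+h)\le\psi(b)+\nabla\psi(b)\cdot h+(p-1)\psi(h)\qquad\text{for all } b,h\in\mathbb R^k.$$

**Corollary 3.4.** *For $k\ge3$, a variant of RATIO guarantees $R_T\le4\Lambda\sqrt{(\ln k)/T}$ for every $T\ge1$.*

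*Proof.* Let $p=2\ln k$ and $\Psi(a,b)=\|a\|^2+\|b\|_p^2$. Choose $(x_t,y_t)\in S$ to minimize $\Psi(r_t)$, where $r_t=(L_t^A-x_t,\,L_t-y_t)$, and set $(w_t,-g_t)=\nabla\Psi(r_t)$. The first-order condition is again (2), so step 3 is again possible. Since $\Psi$ is homogeneous of degree two and $\|\ell\|_p^2\le k^{2/p}=e$,

$$(t+1)^2\Psi(r_{t+1})\le\Psi\big(tr_t+(\alpha\odot\ell,\ell)\big)\le t^2\Psi(r_t)+1+(p-1)e.$$

Hence $\Psi(r_T)\le ep/T$. By Lemma A.1, $C^*$ is $\Lambda$-Lipschitz for $\|\cdot\|_\infty$, and therefore for $\|\cdot\|_p$. It follows that $R_T\le\Lambda\sqrt{2\Psi(r_T)}\le\Lambda\sqrt{4e(\ln k)/T}$. □

## 4 An Algorithm for Makespan

For the makespan the projection can also be dropped. Each machine gives up weight in proportion to the load it has just received, and the released weight is divided equally.

> **The SHARE Algorithm**, with parameter $\eta\in(0,1)$. Start with $\alpha_1(i)=1/k$. After seeing $\ell_t$, let $c_t=(\alpha_t\cdot\ell_t)/k$ and set
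> $$\alpha_{t+1}(i)=\alpha_t(i)\big(1-\eta\ell_t(i)\big)+\eta c_t. \tag{3}$$

The weights remain positive and sum to one. For $k=2$ and $\eta=2/\sqrt T$, this is the DIFF algorithm of [7]. The rule also resembles the variable-share update of Herbster and Warmuth [10]. We analyze it by telescoping first the weights and then, as is usual for multiplicative updates [5], their logarithms.

**Theorem 4.1.** *Let $B=1+\ln k$. For every loss sequence, SHARE satisfies*

$$C_\infty(L_T^A)\le\frac{C_\infty^*(L_T)}{1-\eta}+\frac{B}{\eta T}.$$

*For $\eta=\epsilon/(1+\epsilon)$ with $\epsilon=\sqrt{kB/T}$, this gives $R_T\le2\sqrt{B/(kT)}+B/T$.*

*Proof.* Summing (3) over $t$ shows that for every $i$,

$$TL_T^A(i)=\sum_{t=1}^Tc_t+\frac{\alpha_1(i)-\alpha_{T+1}(i)}{\eta}\le\sum_{t=1}^Tc_t+\frac1\eta. \tag{4}$$

Next, (3) and the inequalities $u\le-\ln(1-u)\le u/(1-u)$ for $u\in[0,1)$ give

$$\frac{\eta c_t}{\alpha_{t+1}(i)}\le-\ln\Big(1-\frac{\eta c_t}{\alpha_{t+1}(i)}\Big)=\ln\frac{\alpha_{t+1}(i)}{\alpha_t(i)(1-\eta\ell_t(i))}\le\ln\frac{\alpha_{t+1}(i)}{\alpha_t(i)}+\frac{\eta\ell_t(i)}{1-\eta}.$$

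Summing over $t$ and dividing by $\eta$, we obtain

$$\sum_{t=1}^T\frac{c_t}{\alpha_{t+1}(i)}\le\frac{\ln k}{\eta}+\frac{TL_T(i)}{1-\eta}. \tag{5}$$

Let $q\in\Delta(K)$ attain $C_\infty^*(L_T)$. Multiply (5) by $q(i)^2$ and sum over $i$. On the left, Cauchy–Schwarz gives $\sum_iq(i)^2/\alpha_{t+1}(i)\ge1$. On the right, $\sum_iq(i)^2\le1$ and $\sum_iq(i)^2L_T(i)\le\max_iq(i)L_T(i)=C_\infty^*(L_T)$. Therefore

$$\sum_{t=1}^Tc_t\le\frac{\ln k}{\eta}+\frac{TC_\infty^*(L_T)}{1-\eta},$$

which together with (4) proves the first claim.

The uniform allocation shows that $C_\infty^*(L_T)\le1/k$. For the stated $\eta$, the regret is thus at most $\epsilon/k+B/(\epsilon T)+B/T$, which is the second claim. □

For $k\ge2$ we have $B\le\min\{k,\,2\log_2k\}$, so the regret is at most $4(\log_2k)/\sqrt T$. This recovers the guarantee $49(\log_2k)/\sqrt T$ of Theorem 4.10 in [7]. Once $T\ge kB$, our bound is also smaller than those of [11, 12, 13] by a factor of order $\sqrt k$.

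## 5 Open Problems

RATIO still projects onto $S$, while SHARE takes $O(k)$ time per step. Is there an update as simple as (3) for every cost function covered by Theorem 3.3? We also do not know whether the bound of Theorem 4.1 is tight in $k$ or in $T$.

## References

[1] J. Abernethy, P. L. Bartlett, and E. Hazan. Blackwell approachability and no-regret learning are equivalent. In *COLT*, 2011.

[2] I. Anagnostides, G. Farina, M. Fishelson, H. Luo, and J. Schneider. Swap regret minimization through response-based approachability. arXiv:2602.06264, 2026.

[3] A. Bernstein and N. Shimkin. Response-based approachability with applications to generalized no-regret problems. *J. Mach. Learn. Res.*, 16, 2015.

[4] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6:1–8, 1956.

[5] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

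[6] L. Dümbgen, S. A. van de Geer, M. C. Veraar, and J. A. Wellner. Nemirovski's inequalities revisited. *American Mathematical Monthly*, 117(2):138–160, 2010.

[7] E. Even-Dar, R. Kleinberg, S. Mannor, and Y. Mansour. Online learning for global cost functions. In *COLT*, 2009. Theorem numbers refer to the extended version.

[8] S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 68(5):1127–1150, 2000.

[9] S. Hart and A. Mas-Colell. A general class of adaptive strategies. *Journal of Economic Theory*, 98(1):26–54, 2001.

[10] M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32(2):151–178, 1998.

[11] J. Kwon. Refined approachability algorithms and application to regret minimization with global costs. *J. Mach. Learn. Res.*, 22, 2021.

[12] Y. Liu, K. Hatano, and E. Takimoto. Improved algorithms for online load balancing. arXiv:2007.07515, 2020.

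[13] A. Rakhlin, K. Sridharan, and A. Tewari. Online learning: Beyond regret. In *COLT*, 2011.

[14] N. Shimkin. An online convex optimization approach to Blackwell's approachability. *J. Mach. Learn. Res.*, 17, 2016.

## A Norms Satisfy the Assumptions

For norms, both parts of the next lemma are known [7, 11, 12, 13].

**Lemma A.1.** *If $C$ is $\Lambda$-Lipschitz, then $|C^*(y)-C^*(y')|\le\Lambda\|y-y'\|_\infty$ for all $y,y'\ge0$. If $C$ is a norm, then $C^*$ is concave on $\mathbb R_+^k$.*

*Proof.* The first claim holds because $\|\alpha\odot(y-y')\|\le\|y-y'\|_\infty$ for every $\alpha\in\Delta(K)$.

For the second, let $y$ be strictly positive. As $x$ ranges over the strictly positive vectors, the distribution $\alpha$ proportional to $(x(i)/y(i))_i$ ranges over the relative interior of $\Delta(K)$, and $\alpha\odot y=x/\sum_i\big(x(i)/y(i)\big)$. By homogeneity and then Cauchy–Schwarz,

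$$C^*(y)=\inf_{x>0}\frac{C(x)}{\sum_ix(i)/y(i)}=\inf_{x>0}\ \min_{q\in\Delta(K)}\ C(x)\sum_i\frac{q(i)^2}{x(i)}\,y(i).$$

This is an infimum of linear functions of $y$, so it is concave. Continuity extends the concavity to all of $\mathbb R_+^k$. □
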